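# Efficient online confidence interval estimation for federated averaging without client labels

Claude

*Autonomous unpublished manuscript*

## Public summary

■ Determine the smallest asymptotic covariance available to a server that never learns which clients took part in a round.

■ Show that rescaled federated averaging misses this bound once a round contains three samples, even when each client performs a single local iteration.

■ Construct online confidence intervals that approach the bound and keep no state for any client.

**Abstract:** Under partial participation, the error of averaged rescaled federated averaging has a within-client part and a between-client part. Standard methods for removing the second part track individual clients. We ask how much of it can be removed when clients are anonymous and stateless. For a fixed population whose local distributions are mutually absolutely continuous and linearly independent, we find the exact local asymptotic minimax covariance. We also determine, for all participation rates and numbers of local iterations, when averaging attains it. If $K$ of $N>K$ interchangeable clients perform $E$ iterations per round and their optima differ, averaging is efficient if and only if $KE\le2$. An online regression adjustment gives valid confidence intervals with covariance arbitrarily close to the bound. The remaining cost of anonymity decays exponentially in $E$, and the exponent is the smallest Chernoff information between two clients. It vanishes when the clients' numbers of local iterations are all different.

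**Keywords:** federated learning; confidence interval; number of local iterations; anonymous clients; semiparametric efficiency

**2020 Mathematics Subject Classification:** 62G20; 62L20; 68T05

## 1 Introduction

Federated averaging [1] fits a common parameter to data held by $N$ clients, of which only a fraction $\nu$ work in any one round. Client $i$ has a distribution $\rho_i$, a loss $l_i$ and a weight $p_i>0$. The target is the minimizer $\theta^*\in\mathbf R^d$ of

$$R(\theta)=\sum_{i=1}^Np_iR_i(\theta),\qquad R_i(\theta)=\int l_i(\theta;z)\,\rho_i(dz).\tag{1}$$

When clients perform different numbers $E_i$ of local iterations, their updates must be rescaled to preserve this target [2].

Wang, Cui and Xu [3] built online confidence intervals for the rescaled algorithm. Their Theorem 2 states the asymptotic covariance

$$V_{\rm lab}=H^{-1}\Sigma_0H^{-1},\qquad \Sigma_0=\frac1\nu\sum_{i=1}^N\frac{p_i^2}{E_i}S_i,\tag{2}$$

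where $H=\nabla^2R(\theta^*)$ and $S_i$ is the covariance of $\nabla l_i(\theta^*;z)$ under $\rho_i$. This formula omits the noise caused by selecting clients (Proposition 1 below). It is the covariance of a stratified estimator, which knows the client behind every sample.

The separated plug-in method of Ref. [3] keeps statistics client by client, although the training algorithm needs no labels. This suggests our question: *how close to (2) can a server come if it cannot separate the clients, and how does the answer depend on $\nu$ and the $E_i$?* Hidden participation is of independent interest because privacy amplification can rely on it [4].

Earlier work suggests that nothing can be gained. Asymptotic normality and plug-in inference are known for averaged stochastic gradient descent [5, 6], with extensions to local updates and partial participation [7, 8]. Averaging is locally asymptotically minimax when the law of an observation is unrestricted [9]. Similarly, the sample mean is efficient in a mixture model with an unrestricted mixing distribution; see Ref. [10]. SCAFFOLD [11], FedVARP [12] and FedAdaVR [13] reduce selection noise by storing a vector for each client. However, the law of an anonymous round is restricted, because its batches come from distinct members of a fixed population. We show that this fact alone can be enough to improve on averaging.

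The closest statistical results concern mixtures. Three conditionally independent observations identify a mixture with linearly independent components [14, 15]. Gassiat, Rousseau and Vernet [16] estimated the weights of such a mixture efficiently, assuming compact support and bounded likelihood ratios. Our case of one client per round with at least three iterations is closely related to their problem, and we borrow their use of successively finer partitions. We also treat several clients drawn without replacement, batches of size one or two, and unbounded likelihood ratios. Projection onto the complement of a tangent space is classical [17], as is the use of orthogonal moments [18].

The paper makes three contributions.

First, we find the exact local asymptotic minimax covariance over all anonymous protocols, and we classify the cases in which rescaled federated averaging attains it.

Second, we give an online estimator and valid confidence intervals that approach this covariance without changing the training iterates.

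Third, we bound the remaining cost of anonymity and find its exact exponential rate in the number of local iterations.

Section 2 formulates the problem, Section 3 states the results, Section 4 computes an example, and Section 5 concludes. The proofs are in the Supporting information.

## 2 Problem formulation

We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for Euclidean and operator norms. Samples lie in a Borel subset of a Euclidean space.

Fix $1\le K<N$ and put $\nu=K/N$. In each round, a uniformly random $K$-subset $\mathcal S_t$ is selected, and client $i\in\mathcal S_t$ draws a batch $z^i_{t,1},\dots,z^i_{t,E_i}$ from $\rho_i$. All draws are independent. Let $\bar E=N^{-1}\sum_iE_i$, let $\eta_t=\eta t^{-\beta}$ with $\eta>0$ and $\beta\in(1/2,1)$, and put $\gamma_t=\bar E\eta_t$.

**Algorithm 1.** Rescaled federated averaging [2, 3]

Start from a fixed $\theta_0$. For $t=1,\dots,T$:

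1. Each $i\in\mathcal S_t$ sets $\theta^i_{t,0}=\theta_{t-1}$ and computes $\theta^i_{t,k}=\theta^i_{t,k-1}-\eta_t\nabla l_i(\theta^i_{t,k-1};z^i_{t,k})$ for $1\le k\le E_i$.
2. The server sets $\theta_t=\theta_{t-1}+\nu^{-1}\sum_{i\in\mathcal S_t}(p_i\bar E/E_i)(\theta^i_{t,E_i}-\theta_{t-1})$.

Output $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$.

A client must know $(E_i,p_i,l_i)$ to run this algorithm. We therefore fix a known partition of the clients into *types* $\tau$, on each of which these three objects are constant. Interchangeable clients form one type, and labelled clients form $N$ types.

The *record* $W_t$ lists the $K$ pairs (type, batch) of round $t$ in uniformly random order. An *anonymous estimator* is any randomized function of $W_1,\dots,W_T$. This covers every interactive protocol in which a reply depends on the broadcasts, the client's type, its current batch and fresh randomness. Messages may have any length.

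Dropping the round index, define

$$\xi=\frac1\nu\sum_{i\in\mathcal S}\frac{p_i}{E_i}\sum_{k=1}^{E_i}\nabla l_i(\theta^*;z_k^i),\qquad a_i=\frac{p_i}{\nu}\nabla R_i(\theta^*),\qquad G=\sum_{i\in\mathcal S}a_i.$$

Then $\sum_ia_i=0$, and $G=\mathbb E[\xi\mid\mathcal S]$ is the selection noise.

To describe what can be removed from $G$, fix nested finite partitions $\mathcal P_m$ of the sample space that generate its Borel sets. For each type, discard the cells that are null under $\sigma_\tau=\sum_{i\in\tau}\rho_i$. Let $\pi_i$ be the vector of cell probabilities of $\rho_i$, and let $W^m$ be the record with each sample replaced by its cell. The probability vector $q(\pi)$ of $W^m$ is a known polynomial in $\pi=(\pi_1,\dots,\pi_N)$. Its derivative $Dq(\pi)$ acts on directions $\mu=(\mu_1,\dots,\mu_N)$ in which each $\mu_i$ sums to zero.

We call a function $\phi$ of $W^m$ *insensitive* at $\pi$ if its mean and the derivative of its mean both vanish. These functions form the space

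$$\mathcal A_m(\pi)=\{\phi:\ \langle\phi,q(\pi)\rangle=0,\ \ \langle\phi,Dq(\pi)\mu\rangle=0\text{ for all }\mu\}.\tag{3}$$

Let $\Pi_m$ be the $L_2$ projection onto the variables $\phi(W^m)$ with $\phi\in\mathcal A_m(\pi)$, applied coordinatewise. These spaces increase with $m$, so $\Pi_m$ converges strongly to a projection $\Pi$. Define

$$V_m=V_{\rm lab}+H^{-1}\operatorname{Cov}(G-\Pi_mG)H^{-1},\qquad V_*=V_{\rm lab}+H^{-1}\operatorname{Cov}(G-\Pi G)H^{-1}.\tag{4}$$

The matrices $V_m$ decrease to $V_*$.

## 3 Theoretical results

The following assumptions hold throughout.

**Assumption 1.** Each $l_i(\cdot;z)$ is convex and twice differentiable. The quantities $\|\nabla l_i(0;z)\|$ and $\sup_\theta\|\nabla^2l_i(\theta;z)\|$, and the Lipschitz constant of $\nabla^2l_i(\cdot;z)$, are at most $M(z)$, where $M\in L_2(\rho_j)$ for all $j$. The risk $R$ is strongly convex, and $\Sigma_0$ is positive definite.

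**Assumption 2.** Distributions of the same type are mutually absolutely continuous.

**Assumption 3.** Distributions of the same type are linearly independent.

All three hold in the Gaussian linear model of Ref. [3] when the local coefficients are distinct. Assumption 2 makes all retained cell probabilities positive.

The spaces of linear relations among the $\pi_i$ of one type decrease with $m$, and their intersection is trivial by Assumption 3. Hence these vectors are linearly independent for all $m$ at least some $m_0$.

We use the neighborhoods

$$U_\varepsilon=\Big\{\rho':\ \sum_i\|\rho_i'-\rho_i\|_{\rm TV}<\varepsilon,\quad \tfrac12\sigma_\tau\le\sum_{i\in\tau}\rho_i'\le2\sigma_\tau\ \text{ for all }\tau\Big\}.$$

A limit holds *locally uniformly* if it holds under every sequence $\rho^{(T)}\in U_{\varepsilon_T}$ with $\varepsilon_T\to0$, with $\theta^*(\rho^{(T)})$ as the target.

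### 3.1 Statistical properties

We begin with the covariance of Algorithm 1, which follows from the usual averaging argument [5].

**Proposition 1.** Locally uniformly, $\sqrt T(\bar\theta_T-\theta^*)\xrightarrow{\rm d}\mathcal N(0,V_{\rm avg})$, where

$$V_{\rm avg}=V_{\rm lab}+H^{-1}\operatorname{Cov}(G)H^{-1},\qquad \operatorname{Cov}(G)=\nu(1-\nu)\frac N{N-1}\sum_ia_ia_i^\top.$$

Thus $V_{\rm lab}\preceq V_*\preceq V_m\preceq V_{\rm avg}$. Our first theorem identifies $V_*$ as the efficiency bound. As in Koshevnik and Levit [19], the neighborhood shrinks after $T\to\infty$.

**Theorem 1.** Let $\ell\ge0$ be bounded, continuous, even and quasiconvex. Set

$$\mathcal R_T(\varepsilon)=\inf_{\hat\theta}\sup_{\rho'\in U_\varepsilon}\mathbb E_{\rho'}\,\ell\big(\sqrt T(\hat\theta-\theta^*(\rho'))\big),$$

where the infimum is over anonymous estimators. With $Z\sim\mathcal N(0,V_*)$,

$$\lim_{\varepsilon\downarrow0}\liminf_{T\to\infty}\mathcal R_T(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\mathcal R_T(\varepsilon)=\mathbb E\,\ell(Z).$$

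In particular, $V_*$ does not depend on the chosen partitions.

The next theorem determines when averaging is efficient for a linear contrast $w^\top\theta^*$.

**Theorem 2.** Put $c_i=w^\top H^{-1}a_i$. The equality $w^\top V_{\rm avg}w=w^\top V_*w$ is characterized as follows.

(Ⅰ) If $K=1$, it holds if and only if $\sum_{i\in\tau}c_i=0$ for every type and $c_i=0$ whenever $E_i\ge3$.

(Ⅱ) If $K=2$, there is only one type, and $E_i\equiv1$, it always holds.

(Ⅲ) In every other case, it holds if and only if all $c_i$ are zero.

The same statements hold with $V_m$ in place of $V_*$ for every $m\ge m_0$.

Suppose that there is one type, with $E_i\equiv E$, and that some $\nabla R_i(\theta^*)$ is nonzero. Theorem 2 then says that

$$\text{rescaled federated averaging is efficient}\iff KE\le2.$$

For $KE\le2$, no improvement is possible however well separated the clients are. For $K\ge3$, improvement is possible even with $E=1$, when the server never sees two samples known to come from the same client. In that case the information comes from knowing that the samples of a round belong to different clients.

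### 3.2 Regression-adjusted plug-in method

The method regresses the server's normalized updates on insensitive statistics and subtracts the fitted part. Estimating the space (3) introduces only a second-order bias.

**Algorithm 2.** Regression-adjusted plug-in method

1. Run Algorithm 1. In each round, also collect $W_t^m$ and
$$\hat\xi_t=\frac{\theta_{t-1}-\theta_t}{\gamma_t},\qquad H_t=\frac1\nu\sum_{i\in\mathcal S_t}p_i\nabla^2l_i(\theta_{t-1};z^i_{t,1}).$$
2. Maintain the average $\hat H$ of the $H_t$, the empirical distribution $\hat q$ of the $W_t^m$, and the sum of $\hat\xi_t\hat\xi_t^\top$. For each value of $W_t^m$, maintain the sum of the corresponding $\hat\xi_t$.
3. When an interval is requested, discard the cells not yet observed for each type. Choose probability vectors $\hat\pi$ minimizing $\|q(\hat\pi)-\hat q\|$.
4. Choose $\hat\phi\in\mathcal A_m(\hat\pi)^d$ minimizing $\sum_t\|\hat\xi_t-\hat\phi(W_t^m)\|^2$.
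5. With $\hat r_t=\hat\xi_t-\hat\phi(W_t^m)$, output
$$\hat\theta_T=\bar\theta_T+\hat H^{-1}\frac1T\sum_t\hat\phi(W_t^m),\qquad \hat V_T=\hat H^{-1}\Big(\frac1T\sum_t\hat r_t\hat r_t^\top\Big)\hat H^{-1}.$$

Steps 3–5 use only $\bar\theta_T$ and the sums from step 2, so the number of stored quantities does not grow with $T$. The server needs only sums of client messages. Indeed, each client can send an indicator vector of its type and cells, and the sum determines $W_t^m$ up to its random order.

**Theorem 3.** For every fixed $m\ge m_0$, locally uniformly,

$$\sqrt T(\hat\theta_T-\theta^*)\xrightarrow{\rm d}\mathcal N(0,V_m),\qquad \hat V_T\xrightarrow{\rm p}V_m.$$

**Corollary 1.** Let $w\ne0$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. The interval

$$w^\top\hat\theta_T\pm z_{\alpha/2}\sqrt{w^\top\hat V_Tw/T}$$

has locally uniform asymptotic coverage $1-\alpha$. The limit of $\sqrt T$ times its radius decreases to $L_*=z_{\alpha/2}\sqrt{w^\top V_*w}$ as $m\to\infty$. No anonymous interval of radius at most $L/\sqrt T$ with $L<L_*$ has this coverage.

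### 3.3 The remaining cost of anonymity

If the $E_i$ are all different, each type has one member. Then $G$ is itself insensitive, and $V_*=V_{\rm lab}$. Heterogeneity in the number of local iterations can therefore help inference. In general, the cost of anonymity is measured by

$$\Delta=\mathbb E\|G-\Pi G\|^2=\operatorname{tr}\big(H(V_*-V_{\rm lab})H\big).$$

Regard each sample as tagged with its type. For $m\ge m_0$, choose cellwise constant *dual functions* $u_1,\dots,u_N$ such that $u_j$ vanishes outside the type of client $j$ and

$$\int u_j\,d\rho_i=\delta_{ij},\qquad \sum_ju_j=1.\tag{5}$$

Within a type, linear independence supplies all but one of these functions, and the last is one minus their sum. Put $v=\max_i\sum_j\operatorname{Var}_{\rho_i}(u_j)$.

**Theorem 4.** (Ⅰ) If all $E_i\ge3$, then

$$\Delta\le K(3v^2+4v^3)\max_i\|a_i\|^2.$$

(Ⅱ) Suppose that there is one type and that the $a_i$ are distinct. Keep the distributions and $K$ fixed, and let $E_i\equiv E\to\infty$. Then

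$$-\frac1E\log\Delta\ \longrightarrow\ \min_{i\ne j}\Big\{-\log\min_{0\le s\le1}\int(d\rho_i)^s(d\rho_j)^{1-s}\Big\}.$$

To interpret (Ⅰ), suppose that a cellwise classifier identifies each client within its type from one sample, with error at most $\epsilon\le1/4$. Let $F$ be its confusion matrix. The rows of $F^{-1}-I$ have $\ell_1$ norm at most $4\epsilon$. Taking $u(z)$ to be the row of $F^{-1}$ indexed by the predicted client gives $v\le(\sqrt{2\epsilon}+4\epsilon)^2\le12\epsilon$. Three local iterations thus give $\Delta=O(\epsilon^2K\max_i\|a_i\|^2)$, with a constant independent of $N$.

## 4 Numerical studies

The following example can be computed exactly. Take $N=2$, $K=1$, $p_1=p_2=1/2$ and $l_i(\theta;z)=(\theta-z)^2/2$. Samples take values $\pm1$, and the two clients have means $b$ and $-b$, where $0<b<1$. Clients have the same type when $E_1=E_2$. Then

$$V_{\rm lab}=\frac{1-b^2}2\Big(\frac1{E_1}+\frac1{E_2}\Big),\qquad V_{\rm avg}=V_{\rm lab}+b^2.$$

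Consider $E_1=E_2=3$. Symmetrizing a statistic over the batch preserves its mean function and its covariance with $G$, and cannot increase its variance. Hence $\Pi G$ is symmetric. Symmetric statistics correspond bijectively to their mean functions $\Phi$, which are polynomials of degree at most three in the client mean.

Insensitivity means $\Phi(b)+\Phi(-b)=0$ and $\Phi'(\pm b)=0$. The solutions are the multiples of

$$\phi=\frac{z_1+z_2+z_3}{2b}-\frac{z_1z_2z_3}{2b^3}.$$

Given the client, $\phi$ has mean $\pm1$ and variance $s=(3\kappa^2+\kappa^3)/4$, where $\kappa=(1-b^2)/b^2$. Therefore $V_*=V_{\rm lab}+b^2s/(1+s)$.

**Table 1.** Asymptotic variances for $b^2=0.8$. The last column compares the efficient interval with a valid interval centered at $\bar\theta_T$.

| $(E_1,E_2)$ | $V_{\rm lab}$ | $V_*$ | $V_{\rm avg}$ | Ratio of radii |
|---|---|---|---|---|
| $(2,2)$ | 0.100 | 0.900 | 0.900 | 1.00 |
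| $(1,3)$ | 0.133 | 0.133 | 0.933 | 0.38 |
| $(3,3)$ | 0.067 | 0.105 | 0.867 | 0.35 |

With two iterations each, none of the selection noise can be removed. With three each, about 95% can be removed. The first two rows use the same expected number of samples, and the unbalanced design has the much smaller efficiency bound.

## 5 Conclusions

The efficient covariance for anonymous clients equals the stratified covariance plus a term for the selection noise that insensitive statistics cannot predict. For interchangeable clients with different optima, rescaled federated averaging attains it exactly when a round contains at most two samples. Regression adjustment approaches it in every case covered by our assumptions.

The results concern a fixed population with known type sizes. Assumption 3 excludes identical distributions within a type, although the lower bound in Theorem 1 does not use that assumption. Algorithm 2 establishes statistical attainability. Its table can grow exponentially with the number of samples per round, and we make no claim of computational optimality.

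## Supporting information

### S1 Proof of Proposition 1

Work under $\rho'\in U_\varepsilon$, and mark the associated quantities by a prime. Since $\rho_i'\le2\sigma_\tau$ for $i\in\tau$, the function $M^2$ is uniformly integrable. Convexity of the losses gives $\nabla^2R'\succeq\frac12\nabla^2R\succeq\lambda I$ for some $\lambda>0$. The minimizers $\theta'=\theta^*(\rho')$ are therefore bounded, and all constants below are uniform in $\rho'$.

As $\varepsilon\to0$, uniform integrability gives $\nabla R'(\theta^*)\to0$. Hence $\theta'\to\theta^*$ and $H'\to H$. The first two joint moments of $\xi'$ and any fixed function of $W^m$ also converge.

Let $\xi_t(\theta)$ be the expression defining $\xi$ in round $t$, evaluated at $\theta$. Put $\xi_t'=\xi_t(\theta')$ and $\delta_t=\theta_t-\theta'$, and write $\hat\xi_t=\xi_t(\theta_{t-1})+b_t$. Each local iterate is independent of the next sample. Induction over the finitely many local steps bounds the conditional mean square of $\theta^i_{t,k}-\theta_{t-1}$, and hence that of $b_t$, by $C\gamma_t^2(1+\|\delta_{t-1}\|^2)$.

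Strong convexity and Young's inequality now give

$$\mathbb E\|\delta_t\|^2\le(1-\lambda\gamma_t+C\gamma_t^2)\,\mathbb E\|\delta_{t-1}\|^2+C\gamma_t^2.$$

Since $\gamma_{t-1}/\gamma_t=1+o(\gamma_t)$, induction yields

$$\mathbb E\|\delta_t\|^2\le Ct^{-\beta},\qquad \mathbb E\|\hat\xi_t-\xi_t'\|^2\le Ct^{-\beta}.\tag{6}$$

Decompose

$$\hat\xi_t=\xi_t'+H'\delta_{t-1}+\zeta_t+r_t,\qquad \zeta_t=\xi_t(\theta_{t-1})-\xi_t'-\nabla R'(\theta_{t-1}).$$

The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le Ct^{-\beta}$. The Lipschitz Hessian gives $\mathbb E\|r_t\|\le Ct^{-\beta}$. Also,

$$\sum_{t\le T}\hat\xi_t=\frac{\delta_0}{\gamma_1}-\frac{\delta_T}{\gamma_T}+\sum_{t<T}(\gamma_{t+1}^{-1}-\gamma_t^{-1})\delta_t=O_P(T^{\beta/2}).$$

Because $1/2<\beta<1$, it follows that

$$\sqrt T(\bar\theta_T-\theta')=-H'^{-1}T^{-1/2}\sum_{t\le T}\xi_t'+o_P(1).\tag{7}$$

Conditioning on $\mathcal S$ gives $\operatorname{Cov}(\xi)=\Sigma_0+\operatorname{Cov}(G)$. The inclusion indicators have variance $\nu(1-\nu)$ and pairwise covariance $-\nu(1-\nu)/(N-1)$, which gives the formula for $\operatorname{Cov}(G)$. The Lindeberg theorem completes the proof. ∎

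### S2 Two lemmas

**Lemma 1.** Let $h_i\in L_2(\rho_i)$ have mean zero. Put $s_h=\sum_{i\in\mathcal S}\sum_kh_i(z_k^i)$ and $\mu_i(B)=\int_Bh_i\,d\rho_i$ for each cell $B$. Then, for every $\phi$,

$$\mathbb E[\phi(W^m)s_h]=\langle\phi,Dq(\pi)\mu\rangle.\tag{8}$$

Consequently, $\Pi_m\xi=\Pi_mG$ and $\operatorname{Cov}(\xi-\Pi_m\xi)=HV_mH$.

*Proof.* Given the ordered list of selected clients, the probability of a value of $W^m$ is a product with one cell probability for each sample. Multiplying by $s_h$ before integrating replaces each factor in turn by the corresponding entry of $\mu$. This is the product rule for the derivative, which proves (8).

Each coordinate of $\xi-G$ has the form $s_h$. It is therefore orthogonal to $\mathcal A_m(\pi)$. It is also orthogonal to $G$, and $\operatorname{Cov}(\xi-G)=\Sigma_0$. The remaining claims follow. ∎

By (3), the Euclidean complement of $\mathcal A_m(\pi)$ is spanned by $q(\pi)$ and the range of $Dq(\pi)$. The entries of $q(\pi)$ sum to one, and those of $Dq(\pi)\mu$ sum to zero. Thus, for a vector $y$ with sum zero,

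$$y\perp\mathcal A_m(\pi)\iff y\in\operatorname{range}Dq(\pi).\tag{9}$$

The next lemma allows us to estimate $\mathcal A_m(\pi)$ even when $\pi$ is not identifiable.

**Lemma 2.** Let $m\ge m_0$. Near $q(\pi)$, the set of all $q(\pi')$, with each $\pi_i'$ a probability vector, is a smooth embedded manifold. Whenever $q(\pi')$ is close enough to $q(\pi)$, the tangent space there is $\operatorname{range}Dq(\pi')$.

*Proof.* Extend $q$ to the affine space in which each $\pi_i$ has sum one. Put

$$P_{\tau,r}=\sum_{i\in\tau}\pi_i^{\otimes r},\qquad r_\tau=\min(3,KE_\tau).$$

*Step 1: power sums.* For $k\le K$ and $1\le n_1,\dots,n_k\le E_\tau$, a marginal of $q$ equals a known constant times

$$\sum_{\substack{i_1,\dots,i_k\in\tau\\ \text{distinct}}}\pi_{i_1}^{\otimes n_1}\otimes\cdots\otimes\pi_{i_k}^{\otimes n_k}.$$

By inclusion–exclusion, this sum is $(-1)^{k-1}(k-1)!\,P_{\tau,n_1+\cdots+n_k}$ plus a polynomial in lower power sums. This identity also holds when the sum is empty. By induction, $P_{\tau,r}$ is a polynomial in $q$ for every $r\le KE_\tau$.

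Conversely, if $r_\tau\le2$, then $q$ depends on the vectors of type $\tau$ only through $P_{\tau,r_\tau}$, and does so polynomially. This is immediate for $K=1$. For $K=2$ and $E_\tau=1$, these vectors enter through $P_{\tau,1}$ and $P_{\tau,1}^{\otimes2}-P_{\tau,2}$, and $P_{\tau,1}$ is a marginal of $P_{\tau,2}$.

*Step 2: constant rank.* Contracting $DP_{\tau,3}\,\mu$ twice with $u_j$ gives

$$\mu_j+2\langle\mu_j,u_j\rangle\pi_j.\tag{10}$$

If this vanishes, a third contraction gives $\langle\mu_j,u_j\rangle=0$, and hence $\mu_j=0$. Thus $DP_{\tau,3}$ is injective, even without the zero-sum restriction on $\mu$.

Let $X$ have columns $\pi_i$, $i\in\tau$, so that $P_{\tau,2}=XX^\top$. Since $X$ has full column rank, the kernel of $DP_{\tau,2}$ consists of the matrices $X\Omega$ with $\Omega^\top=-\Omega$ and $\Omega\mathbf 1=0$. The map $P_{\tau,1}$ is linear.

These descriptions remain valid near $\pi$. By Step 1, $\ker Dq=\prod_\tau\ker DP_{\tau,r_\tau}$, so its dimension is locally constant. By the constant rank theorem, a small neighborhood $\mathcal O$ of $\pi$ maps onto an embedded manifold with the stated tangent spaces. We take $\mathcal O$ to consist of positive vectors.

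*Step 3: other preimages.* Suppose $q(\pi'')=q(\pi)$. We construct, type by type, an affine bijection $g$ with $q\circ g=q$ and $g(\pi'')=\pi$.

If $r_\tau=1$, use a translation preserving $P_{\tau,1}$. If $r_\tau\ge2$, then $X''X''^\top=XX^\top$. Hence $X''=XO$ for an orthogonal matrix $O$, and the column sums give $O\mathbf 1=\mathbf 1$. Use right multiplication by $O^\top$. This preserves $q$ when $r_\tau=2$, by Step 1.

When $r_\tau=3$, contracting $P_{\tau,3}$ three times with $u_j$ gives $\sum_kO_{jk}^3=1=\sum_kO_{jk}^2$. So $O$ is a permutation matrix, and $q$ is again preserved.

Finally, suppose $q(\pi^{(n)})\to q(\pi)$ along probability vectors. Every subsequence has a further subsequence converging to some $\pi''$ as above. Along it, $g(\pi^{(n)})$ eventually lies in $\mathcal O$. It has the same value of $q$ and the same range of $Dq$ as $\pi^{(n)}$. This proves the lemma. ∎

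### S3 Proof of Theorem 3

Work under $\rho^{(T)}\in U_{\varepsilon_T}$, and let $q_T$ be the law of $W^m$. With probability tending to one, exactly the null cells are discarded. The definition of $\hat\pi$ gives

$$\|q(\hat\pi)-q_T\|\le2\|\hat q-q_T\|=O_P(T^{-1/2}).\tag{11}$$

By Lemma 2, the Euclidean projector onto $\mathcal A_m(\hat\pi)$ converges in probability to the projector onto $\mathcal A_m(\pi)$.

By (6), uniform integrability and the weak law of large numbers, $\hat H\to H$ in probability, and the other averages in step 2 converge to their population values. Every possible value of $W^m$ has positive probability, so the limiting least squares problem is strictly convex. Therefore $\hat\phi\to\phi_m$ in probability, where $\phi_m(W^m)=\Pi_m\xi$. Lemma 1 now gives $\hat V_T\to V_m$.

By Lemma 2 and (11), the vector $q_T-q(\hat\pi)$ is within $O_P(T^{-1})$ of $\operatorname{range}Dq(\hat\pi)$. Since $\hat\phi$ is insensitive at $\hat\pi$, we obtain $\langle\hat\phi,q_T\rangle=O_P(T^{-1})$. Hence

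$$\frac1T\sum_t\hat\phi(W_t^m)=\langle\phi_m,\hat q-q_T\rangle+o_P(T^{-1/2}).$$

Together with (7), this gives

$$\sqrt T\big(\hat\theta_T-\theta^*(\rho^{(T)})\big)=-H^{-1}T^{-1/2}\sum_t\big[\xi_t'-\phi_m(W_t^m)+\langle\phi_m,q_T\rangle\big]+o_P(1).$$

The summands are independent, centered and uniformly square integrable. Their covariance tends to $HV_mH$, so the Lindeberg theorem applies. ∎

### S4 Proofs of Theorem 1 and Corollary 1

*Upper bound.* Theorem 3 holds along every sequence $\rho^{(T)}\in U_{\varepsilon_T}$. The iterated upper limit is therefore at most $\int\ell\,d\mathcal N(0,V_m)$ for every $m\ge m_0$. Let $m\to\infty$.

*Lower bound.* We use two standard results.

- Differentiability in quadratic mean passes to any statistic of the observation, and the new score is the conditional expectation of the old score [20].
- In such a model, with nonsingular information $J$ and a parameter of interest with derivative $A$, the local asymptotic minimax risk is at least $\int\ell\,d\mathcal N(0,AJ^{-1}A^\top)$ [21, Theorem 8.11].

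Randomized estimators are covered by appending an independent uniform variable to each record.

We first move to a nearby population in which the cells contain all the information about client identity. For $i\in\tau$, set

$$\tilde\rho_i=\sum_{B\in\mathcal P_m}\rho_i(B)\,\sigma_\tau(\,\cdot\mid B).$$

This preserves $\pi$ and each $\sigma_\tau$. It therefore preserves $R$, $\theta^*$, $H$ and the joint law of $(\mathcal S,W^m)$.

The densities $d\tilde\rho_i/d\sigma_\tau$ are bounded by one and converge to $d\rho_i/d\sigma_\tau$ by martingale convergence. Hence $\tilde\rho\to\rho$ in total variation, $\tilde a_i\to a_i$ and $\tilde\Sigma_0\to\Sigma_0$. Under $\tilde\rho$, put $\psi=\xi-\Pi_m\xi$. Lemma 1 and the contraction property of projections give

$$J_m:=\operatorname{Cov}(\psi)=\tilde\Sigma_0+\operatorname{Cov}(\tilde G-\Pi_m\tilde G)\longrightarrow HV_*H.\tag{12}$$

In particular, $J_m$ is positive definite for large $m$.

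Next we realize $\psi$ as a score. Decompose

$$\frac{p_\tau}{\nu E_\tau}\nabla l_\tau(\theta^*;z)=\bar f_\tau(z)+f_\tau^\perp(z),$$

where $\bar f_\tau$ is the cellwise mean under $\sigma_\tau$. Summing over the samples gives $\xi=\bar\xi+\xi^\perp$. Under $\tilde\rho$, the record $W$ is conditionally independent of the client labels given $W^m$, and $\mathbb E[\xi^\perp\mid W^m]=0$.

The function $\bar\xi-\Pi_m\bar\xi$ of $W^m$ is centered and $L_2$-orthogonal to $\mathcal A_m(\pi)$. Apply (9) to its entrywise product with $q(\pi)$, and then use (8). This yields centered, cellwise constant, $\mathbf R^d$-valued functions $\bar h_i$ with

$$\mathbb E[s_{\bar h}\mid W^m]=\bar\xi-\Pi_m\bar\xi.$$

For $i\in\tau$, put $h_i=\bar h_i+f_\tau^\perp$. These functions are centered and square integrable under $\tilde\rho_i$. Conditional independence gives $\mathbb E[s_h\mid W]=\psi$.

Consider the submodel

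$$d\rho_i^x\ \propto\ \big(1+\tfrac14\sin(4x^\top h_i)\big)\,d\tilde\rho_i,\qquad x\in\mathbf R^d.$$

For any $\varepsilon>0$, it lies in $U_\varepsilon$ when $m$ is large and $x$ is small. By dominated convergence, the labelled model is differentiable in quadratic mean at zero, with score $s_h$. The anonymous model therefore has score $\psi$ and information $J_m$.

The gradient of the risk under $\rho^x$ satisfies

$$\nabla R^x(\theta^*)=\sum_ip_i\int\nabla l_i(\theta^*;z)\,h_i(z)^\top x\,d\tilde\rho_i+o(\|x\|)=J_mx+o(\|x\|),$$

because the matrix in the middle expression is $\mathbb E[\xi s_h^\top]=\mathbb E[\xi\psi^\top]=J_m$. Strong convexity and continuity of the Hessian show that $\theta^*(\rho^x)$ has derivative $-H^{-1}J_m$ at zero.

The parametric bound thus has covariance $H^{-1}J_mH^{-1}$. Letting $m\to\infty$ in (12) proves the lower bound for every $\varepsilon$. ∎

The coverage and radius in Corollary 1 follow from Theorem 3 and $V_m\downarrow V_*$. For the last assertion, apply Theorem 1 to an estimator whose $w$-contrast is the midpoint of the interval. Use continuous losses increasing to $\mathbb I\{|w^\top x|>L\}$. The limiting worst-case noncoverage is at least $\mathbb P(|w^\top Z|>L)>\alpha$. ∎

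### S5 Proof of Theorem 2

Fix $m\ge m_0$. Put $G_c=\sum_{i\in\mathcal S}c_i$ and $\dot q(\omega)=\mathbb E[G_c\,\mathbb I\{W^m=\omega\}]$. Then

$$w^\top(V_{\rm avg}-V_m)w=\mathbb E(\Pi_mG_c)^2.$$

By (9), this vanishes if and only if

$$\dot q=Dq(\pi)\mu\quad\text{for some }\mu.\tag{13}$$

We show that (13) is equivalent to the stated conditions. The result for $V_*$ then follows by monotonicity in $m$.

*Necessity.* Assume (13). Let $L_{ij}=\langle\mu_i,u_j\rangle$ and $B=\operatorname{diag}(c)-L$. Both matrices vanish between different types. By (5), $L\mathbf 1=0$ and $B\mathbf 1=c$.

For $x\in\mathbf R^N$, put $f_x=\sum_jx_ju_j$, so that $\int f_x\,d\rho_i=x_i$. Pairing (13) with the statistic $\prod_{i\in\mathcal S}f_x(z_1^i)$ gives

$$\sum_{i,j}B_{ij}\,x_j\,\partial_ie_K(x)=0\quad\text{for all }x,\tag{14}$$

where $e_K$ is the elementary symmetric polynomial of degree $K$.

*Case $K\ge3$.* This step is an infinitesimal form of the known rigidity of $e_K$ under linear substitutions [22], and we prove it directly. Let $|A|=K-2$ and $j\notin A$. The coefficient of $x_j^2\prod_{k\in A}x_k$ in (14) gives

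$$\sum_{i\notin A\cup\{j\}}B_{ij}=0.$$

A vector is zero if its sums over all subsets of one fixed, nonzero, proper size vanish. Here the subsets of $[N]\setminus\{j\}$ have size $N-K+1$, which lies between $1$ and $N-2$. Hence $B$ is diagonal. The squarefree coefficients now give $\sum_{i\in A'}B_{ii}=0$ for every $K$-set $A'$. Since $K<N$, we obtain $B=0$ and $c=0$.

*Case $K=2$ with at least two types.* The coefficients of $x_j^2$ and $x_jx_k$ give

$$\sum_{i\ne j}B_{ij}=0,\qquad B_{jj}+B_{kk}=B_{jk}+B_{kj}\quad(j\ne k).$$

For $j,k$ of different types, $B_{jj}=-B_{kk}$. The diagonal is therefore a constant $b_\tau$ on each type, with opposite values on any two types. Summing the second identity over pairs within a type and using the first gives $b_\tau=0$ whenever $|\tau|\ge2$.

Since $N\ge3$, either such a type exists or there are at least three types. In both cases the whole diagonal vanishes. Thus $B$ is skew-symmetric with zero column sums, and $c=B\mathbf 1=0$.

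*Case $K=2$ with one type and $E\ge2$.* Pair (13) with the product of $f_x$ at two samples of the first batch and $f_y$ at one sample of the second. This gives

$$\sum_{i\ne j}\big[(c_i+c_j)x_i^2y_j-2x_i(Lx)_i\,y_j-x_i^2(Ly)_j\big]=0.$$

For $i\ne k$, the coefficient of $x_ix_ky_k$ is $-2L_{ik}$. So $L$ is diagonal, and $L\mathbf 1=0$ forces $L=0$. Then $c_i+c_j=0$ for all $i\ne j$. Since $N\ge3$, we get $c=0$.

*Case $K=1$.* Pairing (13) with the indicator of a type gives $\sum_{i\in\tau}c_i=0$. If $E_\tau\ge3$, using three samples gives

$$\sum_{i\in\tau}\big[c_ix_i^3-3x_i^2(Lx)_i\big]=0.$$

The corresponding block of $L$ is again diagonal, hence zero. So $c_i=0$ on $\tau$.

*Sufficiency.* For types on which $c$ vanishes, take $\mu_i=0$. It remains to treat case (Ⅱ) and the types with $E_\tau\le2$ in case (Ⅰ). When $K=1$, the case $E_\tau=1$ follows from $E_\tau=2$ by taking a marginal.

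Up to a common constant, the relevant blocks of $q$ and $\dot q$ are $XCX^\top$ and $XYX^\top$, where $X$ is as in Lemma 2 and

- $C=I$ and $Y=\operatorname{diag}(c_i:i\in\tau)$ in case (Ⅰ);
- $C=\mathbf 1\mathbf 1^\top-I$ and $Y_{ij}=(c_i+c_j)\,\mathbb I\{i\ne j\}$ in case (Ⅱ).

In both cases, $C$ is symmetric and invertible, and $\mathbf 1^\top Y\mathbf 1=0$. Put

$$P=\frac{\mathbf 1\mathbf 1^\top}{|\tau|},\qquad L=\tfrac12C^{-1}(I+P)Y(I-P).$$

Then $L\mathbf 1=0$ and $CL+L^\top C=Y-PYP=Y$. The directions $\mu_i=\sum_jL_{ij}\pi_j$ therefore solve (13). ∎

### S6 Proof of Theorem 4

Suppose that a cellwise function $\chi$ of one batch has mean $a_i$ under $\pi_i$, and that the derivative of its mean vanishes there, for every $i$. Its sum over the batches is then insensitive, because $\sum_ia_i=0$. Given $\mathcal S$, the errors $\chi-a_i$ are independent and centered. Hence

$$\Delta\le K\max_i\mathbb E_{\rho_i}\|\chi-a_i\|^2.\tag{15}$$

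(Ⅰ) Take the multilinear form of a majority vote among three samples:

$$\chi=\sum_ja_j\Big[\sum_{1\le k<k'\le3}u_j(z_k)u_j(z_{k'})-2u_j(z_1)u_j(z_2)u_j(z_3)\Big].$$

Its mean is $\sum_ja_j(3x_j^2-2x_j^3)$, where $x_j$ is the mean of $u_j$. The polynomial $3x^2-2x^3$ fixes $0$ and $1$ and has zero derivative at both. Thus (15) applies.

Under $\rho_i$, put $d_{kj}=u_j(z_k)-\delta_{ij}$. Expansion gives

$$\chi-a_i=\sum_{k<k'}\sum_j(1-2\delta_{ij})a_jd_{kj}d_{k'j}-2\sum_ja_jd_{1j}d_{2j}d_{3j}.$$

The vectors $d_1,d_2,d_3$ are independent and centered, so the three quadratic terms and the cubic term are mutually orthogonal. By Cauchy–Schwarz, each quadratic term has mean square at most $v^2\max_j\|a_j\|^2$. The cubic term has mean square at most $4v^3\max_j\|a_j\|^2$. This proves (Ⅰ).

(Ⅱ) Let $D$ be the claimed exponent, and let $D_m$ be the same quantity for the cell probabilities. For each $s$, the integrals defining $D_m$ decrease to those defining $D$, by Jensen's inequality and martingale convergence. Interchanging the infima over $m$ and $s$ gives $D_m\uparrow D$.

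Fix $m\ge m_0$, so that $D_m>0$. Let $\hat\imath$ be the maximum likelihood label computed from the cells of a batch, and put $\chi_0=a_{\hat\imath}$. Cell likelihood ratios are bounded. Markov's inequality applied to their powers therefore gives

$$\mathbb P_{\rho_i}(\hat\imath\ne i\mid z_k\in B)\le Ce^{-ED_m}$$

for every $k$ and every cell $B$. The mean of $\chi_0$ at $\pi_i$ is thus $a_i+O(e^{-ED_m})$, and its derivative in zero-sum directions is $O(Ee^{-ED_m})$.

By the argument following (10), $DP_{\tau,3}$ is injective on unrestricted directions, so its transpose is surjective. A homogeneous cubic can therefore have any prescribed gradients at $\pi_1,\dots,\pi_N$. By Euler's identity, it can have any prescribed values and zero-sum derivatives there. Such a cubic is the mean of a function of three samples, whose size is at most a constant, independent of $E$, times that of the prescribed data.

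We may thus correct $\chi_0$ by a function of supremum norm $O(Ee^{-ED_m})$ so that (15) applies. This gives $\Delta=O(e^{-ED_m})$. Letting $m\to\infty$ yields $\liminf_E(-E^{-1}\log\Delta)\ge D$.

For the reverse inequality, choose a pair $i,j$ attaining $D$. Since $K<N$, there is a fixed positive probability that the first selected client is $i$ or $j$ and that the other selected clients are neither. Condition on this event and reveal those other clients and their batches. Predicting $G$ then amounts to predicting $a_i$ or $a_j$ from one batch, with equal prior probabilities. Since $\Pi G$ is a function of $W$,

$$\Delta\ge c\,\|a_i-a_j\|^2\int\min\big(d\rho_i^{\otimes E},d\rho_j^{\otimes E}\big)$$

for some $c>0$ independent of $E$. Chernoff's theorem [23] states that the last integral is $e^{-ED+o(E)}$. This completes the proof. ∎
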